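# Optimal Error Bounds by Generalized D-Gap Functions for Strongly Monotone Set-Valued Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable set-valued mixed variational inequalities in a Hilbert space whose operator is everywhere defined, strongly monotone, and bounded on bounded sets. For every prescribed growth of the operator around the solution, we construct a kernel whose generalized D-gap function gives a global error bound. No continuity of the operator is needed. If the dimension is at least two and the growth constant exceeds the monotonicity modulus, no kernel gives a bound of better order uniformly over the class. For Lipschitz growth with bounded jumps, the optimal exponent near the solution is $1/3$, while the customary kernels cannot exceed $1/4$. For doubling growth, we characterize the optimal kernels among those that are nondecreasing along rays. For Lipschitz operators and the customary kernels, we find the best error bound constant in closed form, again in dimension at least two.

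## 1. Introduction

Many equilibrium models in mechanics, economics, and network analysis take the form of a variational inequality problem (VIP) [2]. Given a closed convex subset $K$ of a real Hilbert space $\mathcal H$ and a mapping $T$, one seeks $\bar x\in K$ with $\langle T(\bar x),y-\bar x\rangle\ge0$ for all $y\in K$. The set-valued mixed variational inequality problem (SMVIP) allows a multivalued operator and a convex term $f$. It asks for $\bar x\in K\cap\operatorname{dom}f$ and $\bar w\in T(\bar x)$ such that

$$\langle \bar w,y-\bar x\rangle+f(y)-f(\bar x)\ge0,\qquad\forall y\in K.\tag{1}$$

Gap functions turn such problems into minimization problems, and error bounds convert their values into estimates of the distance to the solution. Fukushima [3] proposed the regularized gap function, and Wu, Florian, and Marcotte [4] replaced its quadratic term by an abstract function $\phi$, which we call the kernel. The D-gap function is due to Peng [5] and, for abstract kernels, to Yamashita, Taji, and Fukushima [6]. For SMVIP, with $w\in T(x)$ and $0<\alpha<\gamma$, these functions are

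$$G_\alpha(x,w)=\sup_{y\in K}\{\langle w,x-y\rangle+f(x)-f(y)-\alpha\phi(x,y)\},\qquad H_{\alpha\gamma}=G_\alpha-G_\gamma .\tag{2}$$

The customary conditions on the kernel are the following:

(C1) $\phi$ is continuously differentiable;

(C2) $\phi\ge0$;

(C3) $\phi(x,\cdot)-\lambda\|\cdot\|^2$ is convex for all $x$, where $\lambda>0$;

(C4) $\phi(x,y)=0$ exactly when $x=y$;

(C5) the gradient of $\phi(x,\cdot)$ is $L'$-Lipschitz for all $x$, where $L'\ge2\lambda$.

Under these conditions, $\sqrt{H_{\alpha\gamma}}$ gives a global error bound for strongly monotone Lipschitz VIP [6]. Zhang, Liu, and Wei [1, Theorem 14] extended this to SMVIP. If $T$ is $\beta$-strongly monotone and $L$-Lipschitz with respect to the solution, their argument gives

$$\|x-\bar x\|\le\frac{L+\gamma L'}{\beta\sqrt{\lambda(\gamma-\alpha)}}\sqrt{H_{\alpha\gamma}(x,w)}.\tag{3}$$

(The numerator is printed there as $L+L'$; see Remark 14.) Related bounds for set-valued, hemivariational, and variable-metric problems appear in [7–9].

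Several authors have relaxed the assumptions on a single-valued operator. The function $G_\alpha$ gives error bounds on $K$ without global Lipschitz continuity [10, 11], and the generalized D-gap function has bounded level sets for strongly monotone VIP [12]. Li and Ng [13] and Li, Meng, and Yang [14] obtained D-gap error bounds for locally Lipschitz, possibly nonmonotone mappings. For the global bound by the natural residual, however, Lipschitz continuity cannot simply be omitted [15]. This assumption is especially restrictive for SMVIP, because a monotone operator that is Lipschitz on $\mathcal H$ in the Hausdorff metric is single-valued [16].

In this paper we determine what replaces (3) when the Lipschitz assumption is removed, and we make (3) exact when it is kept.

Section 3 treats everywhere defined strongly monotone operators satisfying $\|w-\bar w\|\le L\omega(\|x-\bar x\|)$, where $\omega$ may be positive at $0$ and may grow arbitrarily fast. Theorem 5 gives an explicit kernel and a global error bound for each $\omega$. When $\dim\mathcal H\ge2$ and $L>\beta$, Theorem 8 shows that no kernel improves its order uniformly over the class. If $\omega$ is also doubling, Theorem 9 identifies all kernels, nondecreasing along rays, that attain this order. In the Lipschitz case they are exactly the kernels lying between two positive multiples of $\|x-y\|^2$, so (C1), (C3), and (C5) can be replaced by this single condition.

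Section 4 returns to the hypotheses of (3). Theorem 13 gives a constant that is always smaller than the one in (3) and is attained, for every choice of $\alpha,\gamma,\beta,L,\lambda,L'$, when $\dim\mathcal H\ge2$.

## 2. Preliminaries

Throughout, $0<\alpha<\gamma$ and $0<\beta\le L$. The set $K$ is closed and convex, $f$ is proper, convex, and lower semicontinuous, and $T(x)\subset\mathcal H$ is nonempty for every $x\in\mathcal H$. We assume that (1) has a solution pair $(\bar x,\bar w)$.

A *kernel* is any function $\phi:\mathcal H\times\mathcal H\to[0,\infty)$ with $\phi(x,x)=0$. The term $f(x)$ cancels in (2), so we may define the D-gap function for all $x\in\mathcal H$ by

$$m_\alpha(x,w)=\inf_{y\in K}\{\langle w,y-x\rangle+f(y)+\alpha\phi(x,y)\},\qquad H_{\alpha\gamma}=m_\gamma-m_\alpha,\tag{4}$$

with $H_{\alpha\gamma}=+\infty$ if $m_\alpha=-\infty$. Clearly $H_{\alpha\gamma}\ge0$. By (1), $H_{\alpha\gamma}(\bar x,\bar w)=0$, and $H_{\alpha\gamma}(x,w)$ is finite whenever $\phi(x,\cdot)$ grows superlinearly.

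For a given $(x,w)\in\operatorname{graph}T$, we always write

$$d=x-\bar x,\qquad u=w-\bar w,\qquad k(z)=\phi(x,x-z),$$

$$\Phi(q,t)=\gamma k(q)-\alpha k\big(q+t(d-q)\big)+t\langle u,d-q\rangle .\tag{5}$$

Moving a trial point toward the solution is a familiar way to estimate $G_\alpha$. The first lemma adapts it to the difference of two gap functions.

**Lemma 1.** *For every kernel, $H_{\alpha\gamma}(x,w)\ge\inf_{q\in\mathcal H}\sup_{0\le t\le1}\Phi(q,t)$.*

*Proof.* We may assume that $m_\alpha$ is finite. Let $g(y)=\langle w,y-x\rangle+f(y)$. For $y\in K\cap\operatorname{dom}f$, put $q=x-y$ and $y_t=y+t(\bar x-y)\in K$. Then $y-\bar x=d-q$ and $x-y_t=q+t(d-q)$. Convexity and (1) give

$$g(y)-g(y_t)\ge t\big(g(y)-g(\bar x)\big)\ge t\langle u,d-q\rangle .$$

Since $m_\alpha\le g(y_t)+\alpha\phi(x,y_t)$, we obtain $g(y)+\gamma\phi(x,y)-m_\alpha\ge\Phi(q,t)$. Take the supremum over $t$ and then the infimum over $y$. $\square$

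A *growth function* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\ge r$. We allow $\omega(0)>0$. We call $\omega$ *doubling* if $\omega(2r)\le C_\omega\,\omega(r)$ for some $C_\omega\ge2$ and all $r$. Let $\mathcal P(\omega)$ be the class of problems (1), each with its solution pair, such that

$$\langle w-w',x-x'\rangle\ge\beta\|x-x'\|^2,\qquad\|w-\bar w\|\le L\,\omega(\|x-\bar x\|)\tag{6}$$

for all $(x,w),(x',w')\in\operatorname{graph}T$. The second inequality holds for some $\omega$ as soon as $T$ is bounded on bounded sets. In $\mathbb R^n$ this is automatic, since everywhere defined monotone operators are locally bounded [17].

With $\omega$ we associate the functions

$$\psi(r)=\max_{0\le s\le r}\frac{rs}{\max\{r,\omega(s)\}},\qquad\rho=\psi^{-1},\qquad\kappa(\tau)=\int_0^\tau\rho(s)\,ds,\qquad\theta=\kappa\circ\psi,\tag{7}$$

where $\psi(0)=0$. The function $\kappa$ will give the kernel, and $\theta$ will give the error bound.

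**Lemma 2.** *Let $\omega$ be a growth function and let $0\le\eta\le1$.*

(i) *$\psi$ is an increasing homeomorphism of $[0,\infty)$, $\psi(r)\le r$, and $\psi(\eta r)\ge\eta^2\psi(r)$.*

(ii) *$\kappa$ is convex and continuously differentiable, $\kappa(\tau)\ge\tau^2/2$, and $\kappa(\eta\psi(r))\le\eta^{3/2}r\psi(r)$.*

(iii) *If $\omega$ is doubling and $c_0=2C_\omega$, then $\kappa(2\tau)\le c_0\kappa(\tau)$ and $\tau\rho(\tau)\le c_0\kappa(\tau)$.*

*Proof.* (i) For $s>0$ the quotient in (7) equals $\min\{s,rs/\omega(s)\}$, so $\psi(r)\le r$. Replacing $(r,s)$ by $(\eta r,\eta s)$ gives the scaling inequality.

Let $s>0$ be a maximizer for $r>0$, and let $r'>r$. If $\omega(s)>r$, the quotient is strictly larger at $(r',s)$. Otherwise it is strictly larger at $(r',s')$, where $s'>s$ is chosen with $\omega(s')\le r'$. Thus $\psi$ is strictly increasing. With the two inequalities already proved, this implies continuity. Finally, $\psi(\omega(s))\ge s$, so $\psi$ is unbounded.

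(ii) By (i), $\rho$ is continuous and increasing, $\rho(\tau)\ge\tau$, and $\rho(\eta\psi(r))\le\eta^{1/2}r$. The claims follow, the last one from $\kappa(\tau)\le\tau\rho(\tau)$.

(iii) Replacing $(r,s)$ by $(C_\omega r,2s)$ gives $\psi(C_\omega r)\ge2\psi(r)$, that is, $\rho(2\tau)\le C_\omega\rho(\tau)$. Integration gives the first claim. The second follows from $\kappa(\tau)\ge(\tau/2)\rho(\tau/2)$. $\square$

The last lemma is needed only in Section 4.

**Lemma 3.** *Let $\phi$ satisfy (C1)–(C5), and put $\mu=2\lambda$ and $E=\alpha\gamma(L'-\mu)/(\gamma-\alpha)$. Then, for all $p,q\in\mathcal H$,*

$$\gamma k(q)-\alpha k(p)\ge\frac\mu2\big(\gamma\|q\|^2-\alpha\|p\|^2\big)-\frac E2\|p-q\|^2 .\tag{8}$$

*Proof.* Since $k$ has its minimum $0$ at the origin, (C3) gives $h:=k-\lambda\|\cdot\|^2\ge0$. By (C5),

$$h(z)\le h(q)+\langle\nabla h(q),z-q\rangle+\frac{L'-\mu}2\|z-q\|^2 .$$

Apply this at $z=p$ with weight $\alpha$ and at $z=q-\frac{\alpha}{\gamma-\alpha}(p-q)$ with weight $\gamma-\alpha$, and add. The gradient terms cancel. Since $h\ge0$, we get $\alpha h(p)\le\gamma h(q)+\frac E2\|p-q\|^2$, which is (8). $\square$

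## 3. D-Gap Functions and Optimal Error Bounds for SMVIP

In this section $\omega$ is a growth function and $\varepsilon=\beta/(12L)$. We first show that $\langle u,d\rangle$ stays of order $\|d\|^2$ when $d$ is perturbed on the scale $\psi(\|d\|)$. The proof tests monotonicity at an auxiliary point, as do the classical proofs of local boundedness.

**Proposition 4.** *For a problem in $\mathcal P(\omega)$, let $(x,w)\in\operatorname{graph}T$ and $r=\|d\|>0$. Then*

$$\langle u,d-q\rangle\ge\frac{\beta r^2}4\qquad\text{whenever }\|q\|\le\varepsilon\psi(r).\tag{9}$$

*Proof.* Let $s\in(0,r]$ be a maximizer in (7), so that $\psi(r)\le s$ and $\psi(r)\omega(s)\le rs$. Put $t=s/(2r)\le1/2$ and $z=q+t(d-q)$. Then $\|z\|\le\varepsilon s+s/2\le s$.

Choose $v\in T(\bar x+z)-\bar w$. By (6), $\|v\|\le L\omega(s)$ and $\langle v,z\rangle\ge0$. Hence

$$\langle v,d-q\rangle\ge-\frac{\|v\|\|q\|}t\ge-2L\varepsilon r^2=-\frac{\beta r^2}6 .$$

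Since $d-z=(1-t)(d-q)$ and $\varepsilon\le1/12$, strong monotonicity gives

$$\langle u-v,d-q\rangle\ge\beta(1-t)\|d-q\|^2\ge\frac\beta2(1-\varepsilon)^2r^2\ge\frac{5\beta r^2}{12}.$$

Adding the two estimates proves (9). $\square$

This yields a global error bound for every growth function.

**Theorem 5.** *Let $\omega$ be any growth function, and take the kernel*

$$\phi(x,y)=\frac{\beta\varepsilon}{4\gamma}\,\kappa\!\left(\frac{\|x-y\|}{\varepsilon}\right).\tag{10}$$

*For every problem in $\mathcal P(\omega)$, every $x\in\mathcal H$, and every $w\in T(x)$, the value $H_{\alpha\gamma}(x,w)$ is finite and*

$$\theta(\|x-\bar x\|)\le\frac{48\gamma L}{(\gamma-\alpha)\beta^2}\,H_{\alpha\gamma}(x,w).\tag{11}$$

*Proof.* Finiteness follows from Lemma 2(ii). Let $r=\|d\|>0$ and $b=\beta\varepsilon/(4\gamma)$. By Lemma 1, it suffices to find, for each $q$, some $t\in[0,1]$ with $\Phi(q,t)\ge(\gamma-\alpha)b\,\theta(r)$.

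If $\|q\|\ge\varepsilon\psi(r)$, then $t=0$ works.

Otherwise take $t=(\varepsilon\psi(r)-\|q\|)/r\in(0,1]$. Then $\|q+t(d-q)\|\le\varepsilon\psi(r)$, so $k(q+t(d-q))\le b\,\theta(r)$. Since $\kappa'\le r$ on $[0,\psi(r)]$, we also have $k(q)\ge b\,\theta(r)-btr^2/\varepsilon$. By Proposition 4,

$$\Phi(q,t)\ge(\gamma-\alpha)b\,\theta(r)-\frac{\gamma b}{\varepsilon}tr^2+\frac\beta4tr^2=(\gamma-\alpha)b\,\theta(r).\qquad\square$$

To compare all kernels, define the worst-case value

$$\Theta_\phi(r)=\inf\big\{H_{\alpha\gamma}(x,w):\ \text{the problem is in }\mathcal P(\omega),\ w\in T(x),\ \|x-\bar x\|=r\big\}.$$

Thus $H_{\alpha\gamma}\ge\Theta_\phi(\|x-\bar x\|)$ is the best bound that $\phi$ provides uniformly over the class. The next two propositions show that a kernel with large $\Theta_\phi$ can be neither too large nor too small.

**Proposition 6.** *Let $\phi$ be any kernel, $x\in\mathcal H$, $\|e\|=1$, $r>0$, and $r_i=(\alpha/\gamma)^ir$. Then*

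$$\sup_{0\le\tau\le r}\Big\{\tau-\frac{\alpha\,\phi(x,x+\tau e)}{\beta r}\Big\}\ge\sum_{i\ge0}\frac{\Theta_\phi(r_i)}{\beta r_i}.\tag{12}$$

*Proof.* Let $J_i=\sup_{0\le\tau\le r}\{\tau-\alpha\phi(x,x+\tau e)/(\beta r_i)\}\in[0,r]$. Take $K=[x,x+re]$, $f=0$, $\bar x=x+r_ie$, and $T(z)=\beta(z-\bar x)$. This problem lies in $\mathcal P(\omega)$.

At $x$ we have $m_\alpha=-\beta r_iJ_i$. Because $\gamma/r_i=\alpha/r_{i+1}$, we also have $m_\gamma=-\beta r_iJ_{i+1}$. Hence $\Theta_\phi(r_i)\le\beta r_i(J_i-J_{i+1})$. Divide by $\beta r_i$ and sum. $\square$

**Proposition 7.** *Let $\dim\mathcal H\ge2$, $L>\beta$, and $A=L/\min\{\beta,L-\beta\}$. For every kernel $\phi$ and all $x\ne y$, there is $r>0$ such that*

$$A^{-1}\psi(r)\le\|x-y\|\le A\psi(r),\qquad\Theta_\phi(r)\le(\gamma-\alpha)\phi(x,y).\tag{13}$$

*Proof.* Let $\Pi$ be a two-dimensional subspace containing $x-y$. Let $P$ be the orthogonal projection onto $\Pi$, and let $R$ be a rotation of $\Pi$ through a right angle. For now, fix any $r>0$ and write $\psi=\psi(r)$.

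*Step 1: an operator satisfying (6).* On $\Pi$, let $g(v)=\psi\|v\|$ for $\|v\|\le r$ and $g(v)=+\infty$ otherwise. The operator $S=(R+\partial g)^{-1}$ is monotone, being the inverse of a monotone operator, and it commutes with rotations.

We have $0\in S(z)$ exactly when $\|z\|\le\psi$. For $0<\|v\|\le r$, we have $v\in S(z)$ exactly when

$$z=Rv+c\,\frac v{\|v\|},\qquad\text{with }c=\psi\text{ if }\|v\|<r,\quad c\ge\psi\text{ if }\|v\|=r.\tag{14}$$

In this case $\|z\|^2=\|v\|^2+c^2$. For $\|z\|>\psi$, this relation determines $\|v\|$ and $c$, and (14) then has a unique solution $v$. Thus $S$ is single-valued on all of $\Pi$, and

$$\|S(z)\|=\min\Big\{r,\sqrt{(\|z\|^2-\psi^2)_+}\Big\}.$$

We claim that

$$\omega(s)\ge\frac r\psi\min\{s,r\}\qquad\text{for }s>\psi.\tag{15}$$

For $\psi<s\le r$, this follows from $\min\{s,rs/\omega(s)\}\le\psi$. For $s>r$, it follows from $\omega(s)\ge\omega(r)\ge r^2/\psi$, where the last inequality comes from taking $s=r$ in (7).

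Consequently the mapping

$$F(z)=\beta z+(L-\beta)\frac r\psi S(Pz)$$

is $\beta$-strongly monotone on $\mathcal H$, vanishes at $0$, and satisfies $\|F(z)\|\le L\omega(\|z\|)$.

*Step 2: the choice of $r$.* Let $d\in\Pi$ with $\|d\|=r$, and put $w=F(d)$ and $\ell=\sqrt{r^2-\psi^2}$. Then $\|S(d)\|=\ell$ and $\langle S(d),d\rangle=\psi\ell$. Therefore

$$\langle w,d\rangle=\beta r^2+(L-\beta)r\ell,\qquad\|w\|^2=\beta^2r^2+2\beta(L-\beta)r\ell+(L-\beta)^2\frac{r^2\ell^2}{\psi^2}.$$

Using $\psi^2+\ell^2=r^2$, we get

$$\beta r^2\le\langle w,d\rangle\le Lr^2,\qquad\min\{\beta,L-\beta\}\frac{r^2}\psi\le\|w\|\le L\frac{r^2}\psi .$$

Thus $\chi(r):=\langle w,d\rangle/\|w\|$ depends only on $r$, is continuous, and lies between $A^{-1}\psi(r)$ and $A\psi(r)$. It therefore takes every positive value. Choose $r$ with $\chi(r)=\|x-y\|$, and rotate $d$ so that $w$ is a positive multiple of $x-y$.

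*Step 3: the problem.* Put

$$\bar x=x-d,\qquad T=F(\cdot-\bar x),\qquad f=0,\qquad K=\{z:\langle w,z-\bar x\rangle=0\}.$$

This problem lies in $\mathcal P(\omega)$, with $\bar w=0$. We have $y\in K$, because $\langle w,y-\bar x\rangle=\langle w,d\rangle-\|w\|\chi(r)=0$. The linear term in (4) is constant on $K$, so

$$H_{\alpha\gamma}(x,w)=(\gamma-\alpha)\inf_K\phi(x,\cdot)\le(\gamma-\alpha)\phi(x,y).\qquad\square$$

Combining the two propositions shows that the order of (11) cannot be improved.

**Theorem 8.** *Let $\dim\mathcal H\ge2$, $L>\beta$, and $C=4A\beta\gamma/\alpha$. For every growth function $\omega$ and every kernel $\phi$,*

$$\liminf_{r\to0}\frac{\Theta_\phi(r)}{\theta(r)}\le C,\qquad\liminf_{r\to\infty}\frac{\Theta_\phi(r)}{\theta(r)}\le C.\tag{16}$$

*Proof.* For $r>0$, consider the interval $I_r=[\rho(\psi(r)/2),\rho(Ar)]$, which contains $r$. Both endpoints tend to $0$ as $r\to0$ and to $\infty$ as $r\to\infty$. It therefore suffices to show that $\Theta_\phi\le C\theta$ somewhere in each $I_r$. Suppose instead that $\Theta_\phi>C\theta$ throughout $I_r$.

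Let $r_i=(\alpha/\gamma)^ir$, and let $n\ge1$ be the first index with $\psi(r_n)\le\psi(r)/2$. For $i<n$ we have $r_i\in I_r$ and, by (7),

$$\theta(r_i)\ge r_{i+1}\big(\psi(r_i)-\psi(r_{i+1})\big).$$

So the right side of (12) is greater than

$$\frac{C\alpha}{\beta\gamma}\big(\psi(r)-\psi(r_n)\big)\ge2A\psi(r).$$

Fix $x$ and a unit vector $e$. By Proposition 6, there is $\tau$ with

$$2A\psi(r)<\tau\le r,\qquad\phi(x,x+\tau e)\le\beta r\tau/\alpha .$$

Apply Proposition 7 to $x$ and $x+\tau e$, and call the resulting radius $r'$. Then $2\psi(r)<\tau/A\le\psi(r')\le Ar$. Hence $r'\in I_r$ and

$$\theta(r')\ge r\big(\psi(r')-\psi(r)\big)\ge\frac{r\tau}{2A}.$$

It follows that

$$\Theta_\phi(r')\le(\gamma-\alpha)\frac{\beta r\tau}\alpha\le\frac{2A\beta\gamma}\alpha\,\theta(r')<C\theta(r'),$$

a contradiction. $\square$

For doubling growth, we can also say which kernels attain the optimal order.

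**Theorem 9.** *Let $\omega$ be doubling. Consider the following statements about a kernel $\phi$.*

(a) *There are $a,b>0$ such that $a\,\kappa(\|x-y\|)\le\phi(x,y)\le b\,\kappa(\|x-y\|)$ for all $x,y$.*

(b) *There is $c>0$ such that $\Theta_\phi(r)\ge c\,\theta(r)$ for all $r>0$.*

*Then* (a) *implies* (b). *The two are equivalent if $\dim\mathcal H\ge2$, $L>\beta$, and $\tau\mapsto\phi(x,x+\tau e)$ is nondecreasing on $[0,\infty)$ for all $x,e$.*

*Proof.* By Lemma 2(iii), multiplying the argument of $\kappa$ by a fixed positive number changes its value by at most a constant factor. We use this repeatedly.

Assume (a). Let $r=\|d\|>0$ and $\delta=\min\{\varepsilon,\beta^2/(512\alpha^2b^2)\}$. If $\|q\|\ge\delta\psi(r)$, then $\Phi(q,0)\ge(\gamma-\alpha)a\,\kappa(\delta\psi(r))$, which is at least a fixed positive multiple of $\theta(r)$.

Otherwise take $t=\delta\psi(r)/r$, so that $\|q+t(d-q)\|\le2\delta\psi(r)$. Proposition 4 and Lemma 2(ii) give

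$$\Phi(q,t)\ge\Big(\frac{\beta\delta}4-\alpha b(2\delta)^{3/2}\Big)r\psi(r)\ge\frac{\beta\delta}8\,\theta(r).$$

Lemma 1 now gives (b).

Conversely, assume (b) and the additional hypotheses. Proposition 7 gives $(\gamma-\alpha)\phi(x,y)\ge c\,\kappa(\|x-y\|/A)$. This proves the lower estimate in (a), with some $a>0$.

For the upper estimate, fix $x$, a unit vector $e$, and $r>0$, and put $c_1=c/(2\beta c_0)$. Since $\theta(r)\ge r\psi(r)/c_0$, the first term of the sum in (12) is at least $2c_1\psi(r)$. So there is $\tau\ge c_1\psi(r)$ with $\phi(x,x+\tau e)\le\beta r\tau/\alpha$.

The lower estimate and Lemma 2(iii) then give $\rho(\tau)\le c_2r$, where $c_2=\max\{1,\beta c_0/(a\alpha)\}$. Hence $\tau\le\psi(c_2r)\le c_2^2\psi(r)$. By monotonicity along the ray,

$$\phi\big(x,x+c_1\psi(r)e\big)\le\frac{\beta c_2^2}\alpha\,r\psi(r)\le\frac{\beta c_2^2c_0}\alpha\,\kappa(\psi(r)).$$

As $c_1\psi(r)$ ranges over $(0,\infty)$, this proves the upper estimate. $\square$

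**Corollary 10.** *Let $\omega(r)=\max\{r^{\nu},r^{N}\}$, where $0\le\nu\le1\le N$ and $r^0=1$. Take*

$$\phi(x,y)=\|x-y\|^{(3-\nu)/(2-\nu)}+\|x-y\|^{N+1}.$$

*There is $C'>0$ such that, for all problems in $\mathcal P(\omega)$ and all $(x,w)\in\operatorname{graph}T$,*

$$\|x-\bar x\|\le C'\begin{cases}H_{\alpha\gamma}(x,w)^{1/(3-\nu)},&\|x-\bar x\|\le1,\\[2pt] H_{\alpha\gamma}(x,w)^{N/(N+1)},&\|x-\bar x\|\ge1.\end{cases}\tag{17}$$

*If $\dim\mathcal H\ge2$ and $L>\beta$, no kernel gives such a bound with a larger first exponent or a smaller positive second exponent.*

*Proof.* From (7), $\psi(r)=r^{2-\nu}$ for $r\le1$ and $\psi(r)=r^{1/N}$ for $r\ge1$. By Lemma 2, $\kappa(\tau)$ is comparable to $\tau\rho(\tau)$ and $\theta(r)$ is comparable to $r\psi(r)$. So $\phi$ satisfies condition (a) of Theorem 9, which gives (17). Optimality follows from Theorem 8. $\square$

*Remark 11.* The case $\nu=0$, $N=1$ covers the multivalued operators $T=F+\partial g$, where $F$ is strongly monotone and Lipschitz and $g$ is convex and Lipschitz. Here the kernel $\|x-y\|^{3/2}+\|x-y\|^2$ gives the exponent $1/3$ near the solution.

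In contrast, (C1)–(C5) imply $\phi(x,y)\le\frac{L'}2\|x-y\|^2$. Under the hypotheses of Proposition 7, this forces $\Theta_\phi(r)=O(r^4)$ along a sequence $r\to0$. The customary kernels therefore give at most the exponent $1/4$ on this class.

These optimality statements concern bounds that are uniform over $\mathcal P(\omega)$. An individual problem may admit a better bound.

## 4. Best Error Bound Constant for Lipschitz SMVIP

In this section $\phi$ satisfies (C1)–(C5). About the operator we use only the two inequalities on which the proof of (3) rests:

$$\langle w-\bar w,x-\bar x\rangle\ge\beta\|x-\bar x\|^2,\qquad\|w-\bar w\|\le L\|x-\bar x\|.\tag{18}$$

We reduce the estimate to a quadratic inequality and match it with a piecewise quadratic example. This is in the spirit of the worst-case analysis of algorithms by Drori and Teboulle [18]. Put

$$\mu=2\lambda,\qquad B=\gamma\mu,\qquad D=(\gamma-\alpha)\mu,\qquad\sigma=\sqrt{\alpha\gamma\mu L'}.$$

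**Proposition 12.** *If $s\ge B$ and $s>\sigma$, then*

$$H_{\alpha\gamma}(x,w)\ge\frac D2\Big(\|d\|^2-\frac{\|u-sd\|^2}{s^2-\sigma^2}\Big).\tag{19}$$

*Proof.* Take $t=D/(s-\alpha\mu)\in(0,1]$. Given $q$, put $z=d-q$. By Lemma 3,

$$\Phi(q,t)\ge\frac B2\|d-z\|^2-\frac{\alpha\mu}2\|d-(1-t)z\|^2-\frac{Et^2}2\|z\|^2+t\langle u,z\rangle .$$

We have $B-\alpha\mu(1-t)=D+\alpha\mu t=ts$. Since $\alpha^2\mu^2+D(\alpha\mu+E)=\sigma^2$, we also have

$$D\big(B-\alpha\mu(1-t)^2-Et^2\big)=(D+\alpha\mu t)^2-\sigma^2t^2=t^2(s^2-\sigma^2).$$

Therefore

$$\Phi(q,t)\ge\frac D2\|d\|^2+t\langle u-sd,z\rangle+\frac{t^2(s^2-\sigma^2)}{2D}\|z\|^2 .$$

Minimize over $z$ and apply Lemma 1. $\square$

Let $Q(s)=\beta s^2-(L^2+\sigma^2)s+\beta\sigma^2$. Since $Q(\beta)\le0$ and $Q(\sigma)\le0$, its larger root

$$s_+=\frac{L^2+\sigma^2+\sqrt{(L^2+\sigma^2)^2-4\beta^2\sigma^2}}{2\beta}$$

is real and satisfies $s_+\ge\max\{\beta,\sigma\}$. The product of the roots is $\sigma^2$, so $s_+=\sigma$ only for a double root, that is, only when $L=\beta=\sigma$. Define

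$$\Gamma=\begin{cases}\dfrac{s_+}\beta,&s_+\ge B,\\[8pt]\dfrac{B^2-\sigma^2}{2\beta B-L^2-\sigma^2},&s_+<B.\end{cases}\tag{20}$$

**Theorem 13.** *Let $\phi$ satisfy (C1)–(C5), and let $(x,w)\in\operatorname{graph}T$ satisfy (18). Then*

$$\|x-\bar x\|\le\sqrt{\frac{\Gamma}{\lambda(\gamma-\alpha)}}\ \sqrt{H_{\alpha\gamma}(x,w)},\tag{21}$$

*and*

$$0<\Gamma\le\frac{\max\{L^2+2\alpha\gamma\lambda L',\ 2\beta\gamma\lambda\}}{\beta^2}.\tag{22}$$

*If $\dim\mathcal H\ge2$, the constant in (21) is best possible for all $0<\alpha<\gamma$, $0<\beta\le L$, and $0<2\lambda\le L'$. Equality holds at some $x\ne\bar x$ for a linear $\beta$-strongly monotone $L$-Lipschitz operator, $f=0$, a set $K$ that is a half-line or a point, and a kernel satisfying (C1)–(C5).*

*Proof.* For $s>\sigma$, put

$$h(s)=\frac{2\beta s-L^2-\sigma^2}{s^2-\sigma^2}=\frac\beta s+\frac{Q(s)}{s(s^2-\sigma^2)}.\tag{23}$$

By (18) and (19), $H_{\alpha\gamma}(x,w)\ge\frac D2h(s)\|d\|^2$ whenever $s\ge B$ and $s>\sigma$.

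Let $s_*=\max\{s_+,B\}$. If $s_*>\sigma$, then $h(s_*)=1/\Gamma$, and $h(s_*)\ge\beta/s_*$ because $Q(s_*)\ge0$. If $s_*=\sigma$, then $L=\beta=\sigma$ and $\Gamma=1$, while $h(s)=2\sigma/(s+\sigma)\to1$ as $s\downarrow\sigma$. In both cases (21) follows and $0<\Gamma\le s_*/\beta$. Since $s_+\le(L^2+\sigma^2)/\beta$, we obtain (22).

To prove sharpness, take a plane $\Pi$ and the operators $P,R$ as in Proposition 7. Let

$$T=\beta I+\sqrt{L^2-\beta^2}\,RP,\qquad f=0,\qquad\bar x=\bar w=0.$$

Let $x=d$ be a unit vector of $\Pi$. Then $u=Td$ satisfies $\langle u,d\rangle=\beta$ and $\|u\|=L$. Write $s=s_*$.

If $s=\beta=L$, then $\Gamma=1$, and equality holds for $K=\{0\}$ and $\phi(x,y)=\lambda\|x-y\|^2$.

In all other cases, $s>\sigma$ and $\ell:=\|sd-u\|=\sqrt{s^2-2\beta s+L^2}>0$. Put

$$e=\frac{sd-u}\ell,\qquad a=\langle d,e\rangle=\frac{s-\beta}{\ell},\qquad v=\langle u,e\rangle=sa-\ell,\qquad j=\frac\ell{s^2-\sigma^2},\qquad b=a-sj .$$

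Substitution gives

$$b=\frac{Q(s)}{\ell(s^2-\sigma^2)}\ge0,\qquad(s-B)b=0,\qquad v=sb+\sigma^2j.\tag{24}$$

Take $K=\{\tau e:\tau\ge0\}$ and

$$\phi(x,y)=\frac\mu2\|x-y\|^2+\frac{L'-\mu}2\big(\langle x-y,e\rangle-b\big)_+^2 .$$

Since $b\ge0$, this kernel satisfies (C1)–(C5).

For $y\in K$, write $d-y=n+\zeta e$, where $n=d-ae$ and $\zeta\le a$. For $c\in\{\alpha,\gamma\}$, the value $m_c(d,u)$ is the minimum over $\zeta\le a$ of the convex function

$$-\langle u,n\rangle-v\zeta+\frac c2\Big(\mu(1-a^2)+\mu\zeta^2+(L'-\mu)(\zeta-b)_+^2\Big).$$

Its derivative at $\zeta\ge b$ is $-v+c\mu b+cL'(\zeta-b)$. Consider the points $\zeta_\gamma=b+\alpha\mu j$ and $\zeta_\alpha=b+Bj$, both of which lie in $[b,a]$.

For $c=\gamma$, the derivative at $\zeta_\gamma$ is $(B-s)b=0$ by (24). For $c=\alpha$, the derivative at $\zeta_\alpha$ is $(\alpha\mu-s)b\le0$. If it is nonzero, then $b>0$, so $s=B$ and $\zeta_\alpha$ is the right endpoint $a$. Thus $\zeta_\gamma$ and $\zeta_\alpha$ are the respective minimizers.

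Subtracting the two minimum values and using $a=b+sj$ and (24), we find

$$H_{\alpha\gamma}(d,u)=\frac D2\big(2vj+1-a^2+b^2-\sigma^2j^2\big)=\frac D2\big(1-(s^2-\sigma^2)j^2\big)=\frac D2h(s)=\frac{\lambda(\gamma-\alpha)}\Gamma .$$

This is equality in (21). $\square$

*Remark 14.* Estimate (3) is (21) with $(L+\gamma L')^2/\beta^2$ in place of $\Gamma$. By (22), $\Gamma$ is always strictly smaller. The gain is unbounded: as $\gamma\to\infty$ with the other parameters fixed, the constant in (21) stays bounded, while the constant in (3) grows like $\sqrt\gamma$.

The numerator $L+L'$ printed in [1, Theorem 14] does need the correction made in (3). Take $K=\mathcal H=\mathbb R$, $f=0$, $T(x)=x$, and $\phi(x,y)=(x-y)^2/2$. Then $H_{\alpha\gamma}=(\gamma-\alpha)x^2/(2\alpha\gamma)$, and the printed inequality reads $|x|\le2|x|/\sqrt{\alpha\gamma}$. This fails for $x\neq0$ when $\alpha\gamma>4$.
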